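\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Irregular Output Feedback LQ Control\\ with a Hard Energy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classic cost of an irregular output feedback linear quadratic (LQ) problem may have no minimizer. We ask how closely its infimum can be approached when the unpenalized inputs may spend energy at most $\cE$ on every sample path. We assume a first-layer Riccati condition, controllability of the terminal constraint, and analyticity near the terminal time. The optimal probability of missing the constraint by more than $e^{-\rho\cE}$ is determined to exponential order. The decay exponent of the excess cost is bounded by means of an explicit scalar recursion. Under a checkable condition, which covers a single terminal time scale as well as noise matched to the input, the bound is attained by a nonlinear controller that gives up groups of terminal conditions one after another. The exponent is $1/3$ for a noisy integrator and $(4-\sqrt7)/6$ for a normalized oscillator with a velocity sensor. For the integrator one controller per budget attains the optimal exponent at all tolerances. For the oscillator this is impossible.
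\end{abstract}

\section{Introduction}\label{s1}

An LQ problem is irregular when its control weight is singular and its Riccati equation violates the usual range condition. Zhang and Xu \cite{ZX1,ZX2} treated such problems in two layers. The first layer is a Riccati feedback, and the second uses the unpenalized inputs to enforce a terminal constraint $P_1(T)x(T)=0$. Additive noise generally makes this constraint impossible to meet. For this reason, Xu and Zhang \cite{XZ} replaced the terminal cost $E[x'(T)Hx(T)]$ by $[Ex(T)]'H[Ex(T)]$ in their study of output feedback.

An input that is free in the cost still draws on a finite supply, and that supply limits each run rather than the average over runs. We therefore keep the classic cost, give the second layer an almost sure energy budget $\cE$, and ask what accuracy this budget buys.

The example of \cite{XZ} shows what is at stake. Let
\begin{equation}\label{ex}
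dx=u\,dt+dw,\qquad x(0)=x_0,\qquad J=E[x^2(T)],\qquad \int_0^Tu^2dt\le\cE\quad\text{a.s.}
\end{equation}
An affine controller produces a Gaussian input, and a Gaussian input of bounded energy is deterministic. Then $J=[Ex(T)]^2+T$. Thus, for affine controllers, the hard budget leads exactly to the modified cost of \cite{XZ}, and $J\ge T$ however large $\cE$ is.

Nonlinear controllers do much better. Apply $u=-3x/(T-t)$, and switch off when the budget is spent. Until then, It\^o's formula shows that
\[
F(t)=(T-t)\exp\Big(\frac{x^2(t)}{T-t}+\frac13\int_0^tu^2ds\Big)
\]
is a local martingale. At the switching time, the conditional cost is $x^2+T-t\le Fe^{-\cE/3}$. If no switch occurs before $T$, finiteness of the energy forces $x(T)=0$. Hence
\[
J\le Te^{x_0^2/T}e^{-\cE/3}.
\]
We shall prove that $1/3$ is the best exponent. By contrast, if only the expected energy is bounded, the feedbacks $u=-x/(T-t+\varepsilon)$ give the exponent $1$.

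In higher dimensions, different components of the constraint lose controllability at different rates as $t\to T$. The controller must decide when to give up each of them before it knows how much energy the others will need. Under the assumptions of Section \ref{s2}, we obtain three results.
\begin{itemize}
\item Theorem \ref{t2} gives the exact exponent of the miss probability at a prescribed tolerance.
\item Theorem \ref{t3}, the main result, bounds the exponent of every moment of the miss, and hence that of the excess cost, by a scalar recursion. The bound is attained under condition (\ref{C}). We do not determine the exponent when (\ref{C}) fails.
\item Theorem \ref{t4} characterizes, under a nondegeneracy condition on the noise, when one controller attains the optimal exponent at all tolerances.
\end{itemize}

For square-integrable controls, Bank, Soner and Vo\ss{} \cite{BSV} characterized the random terminal targets that an integrator can reach, and Nutz and Voss \cite{NV} recently obtained sharp tracking rates for a vanishing control weight. In both papers energy is charged in expectation. Hard resource bounds go back to the guidance problems of Bather and Chernoff \cite{BC} and of Chernous'ko and Bratus' \cite{Ch,BrC}, which are the closest formulations to ours. These were studied through self-similar and numerical solutions of the Bellman equation; see \cite{MS} for a viscosity theory of finite fuel problems. To our knowledge, these works do not give the decay exponents under a quadratic budget.

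Several of our tools are known. Exponential-quadratic control is due to Jacobson \cite{Ja}, and differences of Gramians appear in pursuit games \cite{HBB}. The Legendre duality between tail probabilities and risk-sensitive control, which underlies Theorem \ref{t2}, is used for long horizons in \cite{HNS,CKL}. The Gramian ratio in Lemma \ref{l1} also governs steering to a half-space \cite{An}. Theorem \ref{t4} uses Robbins' method of mixtures \cite{Ro}.

Section \ref{s2} states the problem and reduces it to one of terminal steering. Section \ref{s3} studies the system near the terminal time. The exponents are derived in Section \ref{s4}, and Section \ref{s5} concludes.

\emph{Notation.} A prime denotes transposition, $R^\dag$ is the Moore--Penrose inverse, and $|\cdot|$ is the Euclidean norm. A dot denotes the derivative of a function of one variable. The letter $\kappa$ denotes a positive constant that may change from line to line but does not depend on $\cE$.

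\section{Problem Formulation}\label{s2}

On $[0,T]$, consider the system, the output and the classic cost
\begin{gather*}
dx=(Ax+Bu)dt+D\,dw,\qquad dy=Cx\,dt+G\,d\bar w,\\
J(u)=E\int_0^T(x'Qx+u'Ru)dt+E[x'(T)Hx(T)].
\end{gather*}
The standard Brownian motions $w,\bar w$ and the Gaussian vector $x(0)$ are independent. The coefficients are deterministic, continuous on $[0,T]$ and analytic near $T$. We assume that $GG'>0$, that $Q,R,H\ge0$, and that $R$ is singular with constant rank.

With $\hat P$ the error covariance, the Kalman filter is
\[
d\hat x=(A\hat x+Bu)dt+L\,d\nu,\qquad L=\hat PC'(GG')^{-1/2}.
\]
The normalized innovation $\nu$ is a standard Brownian motion and generates the filtration of the uncontrolled output. Admissible controls are square-integrable and progressively measurable for this filtration.

\begin{assumption}\label{a1}
There is a symmetric solution $\Pi$ on $[0,T]$ of
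\[
0=\dot\Pi+A'\Pi+\Pi A+Q-\Pi BR^\dag B'\Pi,\qquad Range(B'\Pi)\subseteq Range(R),
\]
such that $H-\Pi(T)=M'M$, where $M\ne0$ has full row rank.
\end{assumption}

This is the first-layer condition of \cite{XZ}, with $\Pi=P+P_1$ and the sign requirement $P_1(T)=-M'M$. If $Q=0$ and $R=0$, it holds for every $H\neq0$ with $\Pi=0$.

The unpenalized input is $u_1=(I-R^\dag R)u$. Let $\cU(\cE)$ be the set of admissible $u_1$ with $\int_0^T|u_1|^2dt\le\cE$ almost surely.

\textbf{Problem (Hard Budget LQ):} Find the behavior, as $\cE\to\infty$, of $J^*(\cE)=\inf\{J(u):u_1\in\cU(\cE)\}$.

Let $\Phi$ be the transition matrix of $A-BR^\dag B'\Pi$. Put $b=M\Phi(T,t)B(I-R^\dag R)$ and $\ell=M\Phi(T,t)L$, and define the predicted miss by
\begin{equation}\label{z}
dz=b(t)u_1dt+\ell(t)d\nu,\qquad z(0)=M\Phi(T,0)\hat x(0).
\end{equation}
Both $b$ and $\ell$ are continuous on $[0,T]$ and analytic near $T$. For $p,\rho>0$, set
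\[
V_p(\cE)=\inf_{\cU(\cE)}E|z(T)|^p,\qquad
\pi_\rho(\cE)=\inf_{\cU(\cE)}\Pr\big(|z(T)|>e^{-\rho\cE}\big).
\]

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, there is a constant $J_0$ such that $\kappa^{-1}V_2(\cE)\le J^*(\cE)-J_0\le V_2(\cE)$.
\end{theorem}

\emph{Proof.} Write $u=-R^\dag B'\Pi\hat x+u_0+u_1$ with $u_0\in Range(R)$. The estimation error is orthogonal to $\hat x$ and does not depend on $u$. Applying It\^o's formula to $\hat x'\Pi\hat x$ therefore gives
\[
J(u)=J_0+E\int_0^Tu_0'Ru_0\,dt+E|M\hat x(T)|^2,\qquad
M\hat x(T)=z(T)+\int_0^TM\Phi(T,t)Bu_0\,dt,
\]
with $J_0$ independent of $u$. The choice $u_0=0$ gives the upper bound. The lower bound follows from the Cauchy--Schwarz inequality, since $R$ is uniformly positive on its range. \hfill$\blacksquare$

When $u_0=0$, we have $z(t)=M\Phi(T,t)\hat x(t)$, so feedback from $z$ is output feedback. From now on we work only with (\ref{z}). Define
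\[
W_b(t)=\int_t^Tbb'ds,\qquad W_\ell(t)=\int_t^T\ell\ell'ds.
\]

\begin{assumption}\label{a2}
$W_b(t)>0$ for all $t<T$, and $\ell\not\equiv0$.
\end{assumption}

Both assumptions remain in force for the rest of the paper.

\section{Preliminaries on the System near the Terminal Time}\label{s3}

We begin with the obstruction caused by a single large disturbance. Put
\[
\bar\theta=\inf\Big\{\frac{\xi'W_b(t)\xi}{2\xi'W_\ell(t)\xi}:\ t<T,\ \xi'W_\ell(t)\xi>0\Big\}<\infty.
\]

\begin{lemma}\label{l1}
If $\theta>\bar\theta$ and $\cE$ is large, then $\Pr(|z(T)|>1)\ge e^{-\theta\cE}$ for every $u_1\in\cU(\cE)$.
\end{lemma}

\emph{Proof.} Choose $t_1$ and $\xi$ with $\xi'W_b(t_1)\xi=1$ and $\omega:=\xi'W_\ell(t_1)\xi>1/(2\theta)$. After $t_1$, the control changes $\xi'z$ by at most $\sqrt\cE$. The noise adds a centered Gaussian variable of variance $\omega$, independent of the past. With probability $e^{-\cE/(2\omega)+o(\cE)}$, this variable has the sign of $\xi'z(t_1)$ and modulus greater than $\sqrt\cE+|\xi|$. Here and below the sign of $0$ is $+1$. \hfill$\blacksquare$

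If $\bar\theta=0$, then $V_p$ and $\pi_\rho$ have decay exponent zero. \emph{We assume $\bar\theta>0$ from now on.}

Let $s=T-t$. The subspaces $\mathcal V_i=\{\xi:\xi'b(T-s)=O(s^i)\}$, $i\ge0$, decrease to $\{0\}$ by analyticity and Assumption \ref{a2}. We call the nonzero spaces $\mathcal V_i\ominus\mathcal V_{i+1}$ \emph{levels}. Let $\alpha_1<\dots<\alpha_k$ be the corresponding values of $i+\frac12$. Choose an orthonormal basis adapted to the levels, and put $\cA=\operatorname{diag}(\alpha_1I,\dots,\alpha_kI)$. The change of variables
\[
\tau=\ln(T/s),\qquad X=s^{-\cA}z,\qquad v=\sqrt s\,u_1,\qquad d\bar\nu=d\nu/\sqrt s
\]
turns (\ref{z}) into
\begin{equation}\label{X}
dX=(\cA X+\beta(\tau)v)d\tau+\sigma(\tau)d\bar\nu,\qquad
\beta(\tau)=\sqrt s\,s^{-\cA}b,\quad\sigma(\tau)=\sqrt s\,s^{-\cA}\ell.
\end{equation}
Here $\bar\nu$ is a standard Brownian motion in $\tau$, and the energy spent so far is $S(\tau)=\int_0^\tau|v|^2$.

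By construction, $\beta(\tau)$ has a limit $\beta$ whose rows within each level are independent. Thus $(\cA,\beta)$ is controllable. Since $W_\ell\le W_b/(2\bar\theta)$ and $\ell$ is analytic, the rows of $\ell$ in level $j$ are $O(s^{\alpha_j-1/2})$. Hence $\sigma(\tau)$ also has a limit $\sigma$. Written without an argument, $\beta$ and $\sigma$ denote these limits.

For $u_1\in\cU(\cE)$ and a stopping time $\zeta$, variation of constants gives, on $\{\zeta<\infty\}$,
\begin{equation}\label{end}
z(T)=(Te^{-\zeta})^{\cA}\big[X(\zeta)+U+\mathcal N\big],\qquad |U|\le\kappa\sqrt\cE.
\end{equation}
The term $U$ is the effect of the remaining control. Given the past at $\zeta$, the term $\mathcal N=\int_\zeta^\infty e^{-\cA(\tau-\zeta)}\sigma(\tau)d\bar\nu$ is centered Gaussian with covariance at most $\kappa I$.

Next, let $N(\theta,\tau)=s^{-\cA}(W_b-2\theta W_\ell)s^{-\cA}$. It satisfies
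\begin{equation}\label{N}
\partial_\tau N=\cA N+N\cA-\beta(\tau)\beta(\tau)'+2\theta\sigma(\tau)\sigma(\tau)'.
\end{equation}
As $\tau\to\infty$, it converges to $N(\theta)=\Gamma_\beta-2\theta\Gamma_\sigma$, where
\[
\cA\Gamma_\beta+\Gamma_\beta\cA=\beta\beta',\qquad \cA\Gamma_\sigma+\Gamma_\sigma\cA=\sigma\sigma',\qquad\Gamma_\beta>0.
\]
For $0\le\theta<\bar\theta$, we have $N(\theta,\tau)\ge(1-\theta/\bar\theta)N(0,\tau)$, which is positive definite uniformly in $\tau\ge0$.

A subscript $j$ on a vector or a matrix denotes its restriction to levels $1,\dots,j$. Thus $\beta_j,\sigma_j$ consist of leading rows, and $\cA_j,N_j$ are leading principal blocks. Since $\cA$ is diagonal, $X_j$ obeys a closed equation of the form (\ref{X}). By the Schur complement formula,
\begin{equation}\label{schur}
X_i'K_i^{-1}X_i\le X_j'K_j^{-1}X_j\qquad(K>0,\ i\le j).
\end{equation}
Let $\bar\theta_j=\sup\{\theta:N_j(\theta)>0\}$, so that $\bar\theta\le\bar\theta_k\le\dots\le\bar\theta_1\le\infty$. On $[0,\bar\theta_j)$, define
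\[
g_j(\theta)=\tr\big[\sigma_j'N_j(\theta)^{-1}\sigma_j\big],\qquad\lambda_j(\theta)=\theta g_j(\theta).
\]

\begin{lemma}\label{l2}
The functions $\lambda_j$ are rational and convex, and $g_j\le g_{j+1}$ on $[0,\bar\theta_{j+1})$. If $\sigma_j\ne0$, then $\bar\theta_j<\infty$, and $g_j$ is positive, strictly increasing and unbounded on $[0,\bar\theta_j)$.
\end{lemma}

\emph{Proof.} The inequality follows from (\ref{schur}). Choose a basis $(\xi_i)$ that is orthonormal for $(\Gamma_\beta)_j$ and diagonalizes $(\Gamma_\sigma)_j$, with diagonal entries $\gamma_i\ge0$. Then
\[
g_j(\theta)=\sum_i\frac{|\sigma_j'\xi_i|^2}{1-2\theta\gamma_i},
\]
and $\gamma_i=0$ implies $\sigma_j'\xi_i=0$. This proves everything except unboundedness.

If $g_j$ were bounded, $\sigma_j'$ would vanish on $\mathcal K=\ker N_j(\bar\theta_j)\neq\{0\}$. For $\xi\in\mathcal K$, the identity $\cA_jN_j+N_j\cA_j=\beta_j\beta_j'-2\bar\theta_j\sigma_j\sigma_j'$ would give first $\beta_j'\xi=0$ and then $\cA_j\xi\in\mathcal K$. This contradicts the controllability of $(\cA_j,\beta_j)$. \hfill$\blacksquare$

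Our controllers will change the parameter $\theta$ while they run. With quadratic value functions, such a change can cost an amount proportional to $|X|^2$, which is too much on the rare paths that determine the exponents. We now construct value functions for which the cost of a change is bounded.

For a function $\psi(\tau,X_j)$, call $v_\psi=-\frac12\beta_j(\tau)'\nabla\psi$ the \emph{feedback of $\psi$}, and put
\[
\cH_\theta\psi=\partial_\tau\psi+X_j'\cA_j\nabla\psi-|v_\psi|^2+\frac\theta2|\sigma_j(\tau)'\nabla\psi|^2
+\frac12\tr\big[\sigma_j(\tau)'\nabla^2\psi\,\sigma_j(\tau)\big].
\]
By It\^o's formula, under any control $v$,
\begin{equation}\label{ito}
e^{\theta(S+\psi)}\quad\text{has drift}\quad\theta e^{\theta(S+\psi)}\big(\cH_\theta\psi+|v-v_\psi|^2\big).
\end{equation}

\begin{lemma}\label{l3}
Let $0<\theta^\flat\le\theta^\sharp<\bar\theta_k$, $\theta^\flat<\bar\theta$ and $\eta>0$. There are $\tau_*\ge1$ and functions $\psi_{j,\theta}(\tau,X_j)$ such that, for $\tau\ge\tau_*$ and $\theta,\vartheta\in[0,\theta^\sharp]$:
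\begin{itemize}
\item[(i)] $\psi_{j,\theta}\ge\kappa^{-1}|X_j|^2$, and $\nabla^2\psi_{j,\theta}$ is bounded;
\item[(ii)] $\cH_\theta\psi_{j,\theta}\le g_j(\theta)+\eta$;
\item[(iii)] $\psi_{i,\theta}(\tau,X_i)\le\psi_{j,\vartheta}(\tau,X_j)+\kappa$ for $i\le j$, and $|\nabla\psi_{j,\theta}-\nabla\psi_{j,\vartheta}|\le\kappa|\theta-\vartheta|$.
\end{itemize}
The function $\psi_{k,\theta^\flat}$ is defined for all $\tau\ge0$, where it satisfies (i) and $\cH_{\theta^\flat}\psi_{k,\theta^\flat}\le\kappa$. If $\sigma_j=0$ and $\theta>\theta^\sharp$ is fixed, then $\psi_{j,\theta}:=\psi_{j,\theta^\sharp}$ also satisfies (ii) after $\tau_*$ is enlarged.
\end{lemma}

\emph{Proof.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For small $\mu,\delta>0$, define
\[
\phi=\theta+(\theta^\sharp-\theta)\chi(\delta\tau)\chi(\delta\ln|X_j|),\qquad
K=N_j(\phi,\tau)-\mu I,\qquad\psi_{j,\theta}=X_j'K^{-1}X_j.
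\]
For $\tau\ge1/\delta$, the matrices $K$ and $K^{-1}$ are positive definite and bounded, uniformly in small $\mu,\delta$, because $\theta^\sharp<\bar\theta_k$. If $\theta=\theta^\flat$, the same holds for $\tau\le1/\delta$, where $\phi=\theta^\flat<\bar\theta$. Moreover,
\[
|\partial_\tau\phi|+|X_j||\nabla\phi|+|X_j|^2\|\nabla^2\phi\|=O(\delta).
\]
This gives (i). With $Y=K^{-1}X_j$, equation (\ref{N}) yields
\begin{equation}\label{H}
\cH_\theta\psi_{j,\theta}=-2\mu Y'\cA_jY-2(\phi-\theta)|\sigma_j(\tau)'Y|^2
+\tr\big[\sigma_j(\tau)'K^{-1}\sigma_j(\tau)\big]+O\big(\delta(1+|X_j|^2)\big).
\end{equation}
The first term is at most $-\mu|Y|^2$, the second is nonpositive, and the trace is bounded. For $|X_j|\le e^{1/\delta}$, we have $\phi=\theta$, so the trace is $g_j(\theta)+O(\mu)+o(1)$ as $\tau\to\infty$, uniformly in $\theta$.

First choose $\mu$ so that this $O(\mu)$ term is at most $\eta/3$. Next choose $\delta$ so that the last term of (\ref{H}) is at most $\eta/3+\mu|Y|^2/2$, and so that $\mu|Y|^2/2$ exceeds the trace whenever $|X_j|>e^{1/\delta}$. Finally take $\tau_*\ge2/\delta$ large. This proves (ii), and also the bound on $\cH_{\theta^\flat}\psi_{k,\theta^\flat}$.

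For $\tau\ge\tau_*$ and $|X_j|\ge e^{2/\delta}$, every $\psi_{j,\theta}$ equals $X_j'[N_j(\theta^\sharp,\tau)-\mu I]^{-1}X_j$. Together with (\ref{schur}) and the smooth dependence on $\theta$, this gives (iii).

For the last assertion, (\ref{H}) holds with $\phi=\theta^\sharp$ and no error term. Since $\sigma_j(\tau)\to0$, the first term eventually absorbs the second, and the trace tends to zero. \hfill$\blacksquare$

\section{Solution to Problem (Hard Budget LQ)}\label{s4}

We first prove a bound that holds for every controller. The idea is to tilt the innovation so that keeping each level $j$ under control until time $r_j\cE$ would overspend the budget.

\begin{lemma}\label{l4}
Let $0=r_{k+1}<r_k<\dots<r_1$, $0\le\theta_j<\bar\theta_j$ and $c\ge0$ satisfy
\begin{equation}\label{over}
c+\sum_{j=1}^k(r_j-r_{j+1})\dot\lambda_j(\theta_j)>1.
\end{equation}
Put
\begin{equation}\label{h}
h_j=c\bar\theta+\sum_{i=j}^k(r_i-r_{i+1})\big[\theta_i\dot\lambda_i(\theta_i)-\lambda_i(\theta_i)\big].
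\end{equation}
For every $\eta>0$ and all large $\cE$, each $u_1\in\cU(\cE)$ has an index $j\le k$ such that
\[
\Pr\big(|z(T)|>e^{-\alpha_jr_j\cE}\big)\ge e^{-(h_j+\eta)\cE}.
\]
\end{lemma}

\emph{Proof.} Replace $r_{k+1}$ by a positive number so small that $r_{k+1}<r_k$ and (\ref{over}) still holds. By convexity of $\lambda_k$, this does not increase any $h_j$. Put $\tau_j=r_j\cE$ and $h_{k+1}=c\bar\theta$, and let $t_2$ be the original time corresponding to $\tau_{k+1}$. Choose $t_1$ and $\xi$ with $\xi'W_b(t_1)\xi=1$, $\omega=\xi'W_\ell(t_1)\xi>0$ and $c/(2\omega)\le c\bar\theta+\eta/2$.

\emph{Step 1: change of measure.} Define $\widetilde\Pr$ by giving the innovation the following drifts. On $[t_1,t_2]$, the drift of $\nu$ is $\epsilon\sqrt{c\cE}\,\ell'\xi/\omega$, where $\epsilon$ is the sign of $\xi'z(t_1)$. On $[\tau_{j+1},\tau_j]$, let
\[
d\bar\nu=2\theta_j\sigma_j'q\,d\tau+d\tilde\nu,\qquad
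dq=-\cA_jq\,d\tau+N_j^{-1}\sigma_jd\tilde\nu,\qquad q(\tau_{j+1})=0,
\]
where $N_j=N_j(\theta_j)$ and $\tilde\nu$ is a $\widetilde\Pr$-Brownian motion. The first drift is bounded, and the others are linear functionals of $\bar\nu$ with bounded kernels. Girsanov's theorem therefore gives an equivalent measure, under which the budget still holds almost surely. In Steps 1 and 2, the symbols $O$ and $o$ are understood in $\widetilde\Pr$-probability, uniformly over controls.

The process $q$ is a stable Ornstein--Uhlenbeck process whose law does not depend on the control. Its stationary covariance $\Sigma$ solves $\cA_j\Sigma+\Sigma\cA_j=N_j^{-1}\sigma_j\sigma_j'N_j^{-1}$. The equations for $\Gamma_\beta$ and $\Gamma_\sigma$ then give
\begin{equation}\label{erg}
\tr(\beta_j'\Sigma\beta_j)=\tr\big[\sigma_j'N_j^{-1}(\Gamma_\beta)_jN_j^{-1}\sigma_j\big]=\dot\lambda_j(\theta_j),\qquad
2\theta_j\tr(\sigma_j'\Sigma\sigma_j)=\dot\lambda_j(\theta_j)-g_j(\theta_j).
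\end{equation}
By the ergodic theorem, the logarithm of the density $d\widetilde\Pr/d\Pr$ up to time $\tau_j$ is at most $(h_j+\eta/2)\cE+o(\cE)$.

\emph{Step 2: some level is lost.} Write $X_{k+1}=X$, and let
\[
\Omega_j=\{|X_j(\tau_j)|>\cE^{3/4}\},\qquad1\le j\le k+1.
\]
Let $\Omega_0$ be the event that none of these occurs. We estimate the energy spent on $\Omega_0$.

On this event $z(t_2)=o(1)$, while
\[
\epsilon\xi'z(t_2)=|\xi'z(t_1)|+\epsilon\int_{t_1}^{t_2}\xi'bu_1dt+\sqrt{c\cE}+o(\sqrt\cE).
\]
By the Cauchy--Schwarz inequality, the energy spent before $t_2$ is at least $c\cE-o(\cE)$.

Now consider $[\tau_{j+1},\tau_j]$. Let $\Delta$ be its length, take all integrals over it, and put $\Xi=\int|X_j|^2d\tau$. Apply It\^o's formula to $|X_j|^2$, and use $2\cA_j\ge I$ and Young's inequality. This gives
\[
|X_j(\tau_j)|^2\ge\frac\Xi2-\kappa\int(|v|^2+|q|^2)d\tau+2\int X_j'\sigma_j(\tau)d\tilde\nu.
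\]
The last integral has quadratic variation at most $\kappa\Xi$. By the exponential martingale inequality, the last term is at least $-\Xi/4-O(1)$. Hence $\Xi=O(\cE^{3/2})$ on $\Omega_0$. Next,
\begin{align*}
d(q'X_j)={}&\Big(q'\beta_j(\tau)v+2\theta_jq'\sigma_j(\tau)\sigma_j'q+\tr\big[\sigma_j(\tau)'N_j^{-1}\sigma_j\big]\Big)d\tau\\
&+\big(q'\sigma_j(\tau)+X_j'N_j^{-1}\sigma_j\big)d\tilde\nu.
\end{align*}
On $\Omega_0$, the boundary term is $O(\cE^{3/4})$. So is the stochastic integral, since its quadratic variation there is $O(\cE^{3/2})$. The coefficients converge uniformly to their limits because $\tau_{k+1}\to\infty$. Thus (\ref{erg}) implies
\[
-\int q'\beta_jv\,d\tau=\dot\lambda_j(\theta_j)\Delta+o(\cE),\qquad
\int|\beta_j'q|^2d\tau=\dot\lambda_j(\theta_j)\Delta+o(\cE).
\]
Since $|v|^2\ge-2q'\beta_jv-|\beta_j'q|^2$, the energy spent on this interval is at least $\dot\lambda_j(\theta_j)\Delta-o(\cE)$. By (\ref{over}), the sum of these lower bounds exceeds the budget with probability tending to one. Therefore $\widetilde\Pr(\Omega_0)\to0$.

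\emph{Step 3: return to the original measure.} For large $\cE$, some $j\le k+1$ has $\widetilde\Pr(\Omega_j)\ge1/(2k+2)$. The event $\Omega_j$ is known at time $\tau_j$, so Step 1 gives $\Pr(\Omega_j)\ge2e^{-(h_j+\eta)\cE}$.

Suppose that $j\le k$, and apply (\ref{end}) at $\tau_j$. With conditional probability at least $1/2$, we have $X_j(\tau_j)'\mathcal N_j\ge0$. On $\Omega_j$, this implies
\[
|z(T)|\ge\kappa^{-1}e^{-\alpha_j\tau_j}\big(\cE^{3/4}-\kappa\sqrt\cE\big)>e^{-\alpha_j\tau_j}.
\]
If $j=k+1$, the same argument proves the assertion for the index $k$, since $\tau_{k+1}<\tau_k$ and $h_{k+1}\le h_k$. \hfill$\blacksquare$

We can now treat a prescribed tolerance. With $1/\alpha_{k+1}=0$, define
\[
\Lambda(\theta)=\sum_{j=1}^k\Big(\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\Big)\lambda_j(\theta),\qquad
\cI(\rho)=\sup_{0\le\theta<\bar\theta}\big[\theta-\rho\Lambda(\theta)\big].
\]

\begin{theorem}\label{t2}
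Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar\theta>0$. For every $\rho>0$,
\[
\lim_{\cE\to\infty}-\frac1\cE\ln\pi_\rho(\cE)=\cI(\rho).
\]
\end{theorem}

\emph{Proof.} ``Converse'' Use Lemma \ref{l4} with $r_j=\rho/\alpha_j$ and $\theta_j=\theta<\bar\theta$. Condition (\ref{over}) reads $c+\rho\dot\Lambda(\theta)>1$, and
\[
h_j\le h_1=c\bar\theta+\rho\big[\theta\dot\Lambda(\theta)-\Lambda(\theta)\big].
\]
If $\rho\dot\Lambda(0)\ge1$, take $\theta=0$ and let $c\downarrow0$. Otherwise, take $\theta$ with $\rho\dot\Lambda(\theta)<1$ and let $c\downarrow1-\rho\dot\Lambda(\theta)$. The upper limit of $-\cE^{-1}\ln\pi_\rho$ is then at most
\[
\theta-\rho\Lambda(\theta)+(\bar\theta-\theta)\big(1-\rho\dot\Lambda(\theta)\big).
\]
The last product tends to zero as $\theta$ increases to the supremum of its allowed values. In both cases the upper limit is at most $\cI(\rho)$.

``Achievability'' Fix $0<\theta<\bar\theta$, and set
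\[
\varepsilon=e^{-2\rho\cE}/\cE,\qquad K=\varepsilon I+W_b-2\theta W_\ell,\qquad u_1=-b'K^{-1}z.
\]
By It\^o's formula,
\[
\exp\theta\Big(\int_0^t|u_1|^2ds+z'K^{-1}z-\int_0^t\tr(\ell'K^{-1}\ell)ds\Big)
\]
is a positive local martingale, with initial value bounded in $\cE$. Consequently,
\begin{equation}\label{mk}
\Pr\Big(\int_0^T|u_1|^2dt+\frac{|z(T)|^2}\varepsilon>\cE\Big)\le\kappa\exp\Big(-\theta\cE+\theta\int_0^T\tr(\ell'K^{-1}\ell)dt\Big).
\end{equation}
Switch this control off when the budget is spent. Outside the event in (\ref{mk}), the switch has no effect and $|z(T)|\le e^{-\rho\cE}$.

With $\tau=r\cE$, the last integral in (\ref{mk}) equals
\[
\cE\int_0^\infty\tr\Big[\sigma(\tau)'\big(N(\theta,\tau)+\varepsilon s^{-2\cA}\big)^{-1}\sigma(\tau)\Big]dr.
\]
The number $\varepsilon s^{-2\alpha_j}$ tends to $0$ if $r<\rho/\alpha_j$, and to $\infty$ if $r>\rho/\alpha_j$. Hence the integrand tends to $g_j(\theta)$ on $(\rho/\alpha_{j+1},\rho/\alpha_j)$, and to $0$ for $r>\rho/\alpha_1$. It is at most $\kappa\min\{1,\cE e^{-2(\alpha_1r-\rho)\cE}\}$. By dominated convergence, the right side of (\ref{mk}) is $\exp(-[\theta-\rho\Lambda(\theta)]\cE+o(\cE))$. It remains to optimize over $\theta$. \hfill$\blacksquare$

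The cost function involves all tolerances at once, and its exponent is given by a different rule. Fix $p>0$. Starting from $a_1=0$, define $\theta_j\in(0,\bar\theta_j)$ for $j\le k$, and $a_{j+1}$ for $j<k$, by
\begin{equation}\label{rec}
a_j\theta_j+\lambda_j(\theta_j)=p\alpha_j,\qquad
a_{j+1}=a_j+\frac{p(\alpha_{j+1}-\alpha_j)}{\theta_j}.
\end{equation}
If $\sigma_j\ne0$, the first equation has a unique solution by Lemma \ref{l2}. As long as $\sigma_j=0$, we set $\theta_j=\infty$ and $a_{j+1}=0$ instead. For $j<k$ and $\sigma_j\ne0$, (\ref{rec}) gives
\begin{equation}\label{rec2}
a_{j+1}\theta_j+\lambda_j(\theta_j)=p\alpha_{j+1}.
\end{equation}
Since $\lambda_{j+1}\ge\lambda_j$, it follows that $\theta_1\ge\dots\ge\theta_k$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar\theta>0$. For every $p>0$,
\[
\limsup_{\cE\to\infty}-\frac1\cE\ln V_p(\cE)\le\min\{\bar\theta,\theta_k\}.
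\]
The limit exists and equals $\min\{\bar\theta,\theta_k\}$ if
\begin{equation}\label{C}
\theta_j<\bar\theta_k\quad\text{for every $j$ with }\sigma_j\ne0.
\end{equation}
In particular, if (\ref{C}) holds for $p=2$, then
\[
J^*(\cE)-J_0=\exp\big(-\min\{\bar\theta,\theta_k\}\,\cE+o(\cE)\big).
\]
Condition (\ref{C}) holds for all $p$ if $k=1$ or if $\sigma\sigma'$ is a scalar multiple of $\beta\beta'$. It always holds for sufficiently small $p$.
\end{theorem}

\emph{Proof.} In the two special cases all the $\bar\theta_j$ coincide, so (\ref{C}) holds. As $p\to0$, every finite $\theta_j$ tends to zero, so (\ref{C}) holds for small $p$. The statement about $J^*$ will follow from Theorem \ref{t1}.

``Converse'' Lemma \ref{l1} gives the bound $\bar\theta$. Suppose that $\theta_k<\infty$, and fix $\gamma>\theta_k$. We use Lemma \ref{l4} with $c=0$ and the numbers $\theta_j$ of (\ref{rec}), replacing each infinite $\theta_j$ by $0$. Choose $r_k,\dots,r_1$ in this order so that
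\begin{equation}\label{bal}
h_j+p\alpha_jr_j=\gamma.
\end{equation}
The left side is affine and strictly increasing in $r_j$, and it is less than $\gamma$ at $r_j=r_{j+1}$. Thus $r_j>r_{j+1}$.

For $\sigma_j\ne0$, equations (\ref{h}), (\ref{rec}), (\ref{rec2}) and (\ref{bal}) give, with $h_{k+1}=0$,
\[
(r_j-r_{j+1})\dot\lambda_j(\theta_j)=\frac{h_j-h_{j+1}+(r_j-r_{j+1})\lambda_j(\theta_j)}{\theta_j}
=\begin{cases}\gamma/\theta_k-a_kr_k,&j=k,\\ a_{j+1}r_{j+1}-a_jr_j,&j<k.\end{cases}
\]
The first index with $\sigma_j\ne0$ has $a_j=0$. Hence the sum in (\ref{over}) telescopes to $\gamma/\theta_k>1$. Lemma \ref{l4} and (\ref{bal}) now yield $V_p(\cE)\ge e^{-(\gamma+\eta)\cE}$ for large $\cE$. Let $\gamma\downarrow\theta_k$ and $\eta\downarrow0$.

``Achievability'' We choose the parameters, define the controller, and then estimate its miss.

\emph{Parameters.} Fix $0<\theta^\flat<\min\{\bar\theta,\theta_k\}$. By (\ref{C}), there is $\theta^\sharp<\bar\theta_k$ larger than $\theta^\flat$ and than every finite $\theta_j$. Run (\ref{rec}) with $\lambda_j(\theta)+\eta\theta$ in place of $\lambda_j(\theta)$, now solving the first equation for every $j$. As long as $\sigma_j=0$, the solution is $\theta_j^\eta=p\alpha_1/\eta$, with $a_j^\eta=\eta(\alpha_j/\alpha_1-1)$. It follows by induction that $\theta_j^\eta\to\theta_j$ and $a_j^\eta\to a_j$ for all $j$ as $\eta\to0$.

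Fix $\eta$ so small that $\theta_k^\eta>\theta^\flat$, and that $\theta_j^\eta<\theta^\sharp$ whenever $\sigma_j\ne0$. Replace $\theta_k^\eta$ by $\theta^\flat$, and drop the superscript $\eta$ for the rest of the proof. Then $0=a_1<\dots<a_k$, and
\begin{equation}\label{par}
\hat g_j:=\frac{p\alpha_j}{\theta_j}-a_j\ge g_j(\theta_j)+\eta\quad(j\le k),\qquad
\hat g_j+a_{j+1}=\frac{p\alpha_{j+1}}{\theta_j}\quad(j<k).
\end{equation}
Take $\psi_j=\psi_{j,\theta_j}$ and $\tau_*$ from Lemma \ref{l3}.

\emph{Controller.} Define the reserves
\[
\cR_j(\tau)=\cE-S(\tau)-\psi_j(\tau,X_j(\tau)).
\]
Put $\zeta_{k+1}=0$. For $j=k,\dots,1$, stage $j$ applies the feedback of $\psi_j$ from time $\zeta_{j+1}$ until
\[
\zeta_j=\inf\{\tau\ge\zeta_{j+1}:\cR_j(\tau)\le a_j\tau\}.
\]
Level $j$ is given up at $\zeta_j$, and the control is zero after $\zeta_1$. As an exception, if $\zeta_k<\tau_*$, we switch off at once and set every $\zeta_j$ equal to $\zeta_k$.

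The feedbacks are Lipschitz in the state, so the closed loop has a strong solution. Only $\zeta_1$ can be infinite. The control is active only while the current reserve is positive, so it belongs to $\cU(\cE)$.

\emph{Estimate.} Take $\cE$ so large that $\cR_k(0)>0$. Then $\cR_k(\zeta_k)=a_k\zeta_k$ when $\zeta_k$ is finite. Outside the exceptional case, Lemma \ref{l3}(iii) gives $\cR_j\ge\cR_{j+1}-\kappa$ at each switch. Since $a_j<a_{j+1}$, downward induction shows that, even if some stages are empty,
\begin{equation}\label{res}
\cR_j(\zeta_{j+1})\ge a_{j+1}\zeta_{j+1}-\kappa\quad(j<k),\qquad
a_j\zeta_j-\kappa\le\cR_j(\zeta_j)\le a_j\zeta_j\quad(\zeta_j<\infty).
\end{equation}
By (\ref{ito}), (\ref{par}) and Lemma \ref{l3}(ii), the process
\[
F_j=\exp\big[-\theta_j(\cR_j+\hat g_j\tau)\big]
\]
is a supermartingale during stage $j$. For $j=k$, this holds after multiplication by $e^{-\kappa\min\{\tau,\tau_*\}}$, which affects only the constants.

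By (\ref{par}) and (\ref{res}), the process $F_j$ ends at a value at least $e^{-p\alpha_j\zeta_j}$. It starts at a value at most $\kappa e^{-p\alpha_{j+1}\zeta_{j+1}}$ if $j<k$, and at most $\kappa e^{-\theta^\flat\cE}$ if $j=k$. In the exceptional case, $e^{-p\alpha_j\zeta_j}\le\kappa e^{-p\alpha_k\zeta_k}$ holds directly. Optional stopping therefore gives
\begin{equation}\label{os}
E\,e^{-p\alpha_j\zeta_j}\le\kappa e^{-\theta^\flat\cE},\qquad j=k,\dots,1.
\end{equation}

At each finite $\zeta_j$, the lower bound on the reserve and Lemma \ref{l3}(i) give $|X_j(\zeta_j)|\le\kappa\sqrt\cE$. In the exceptional case this follows from $\cR_k(\zeta_k)\ge0$. By (\ref{end}), the component of $z(T)$ in level $j$ thus has conditional $p$-th moment at most $\kappa\cE^{p/2}e^{-p\alpha_j\zeta_j}$. If $\zeta_1=\infty$, then $X_1$ stays bounded, and the component in level $1$ vanishes. Hence (\ref{os}) implies
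\[
E|z(T)|^p\le\kappa\cE^{p/2}e^{-\theta^\flat\cE}.
\]
Since $\theta^\flat$ can be taken arbitrarily close to the claimed exponent, the theorem follows. \hfill$\blacksquare$

\begin{remark}
If $b(T)$ has full row rank, then $k=1$ and $\bar\theta>0$ whatever the sensor is. The exponent of the excess cost is then $\min\{\bar\theta,\theta_1\}$, where $\theta_1$ is the least positive root of
\[
\theta\tr\big[\ell'(bb'-2\theta\ell\ell')^{-1}\ell\big](T)=1,
\]
and $\theta_1=\infty$ if $\ell(T)=0$. For (\ref{ex}), we have $b=\ell=1$, $\bar\theta=1/2$ and $\theta_1=1/3$. Unlike the gains in \cite{XZ}, our second-layer gains depend on the Kalman filter, through $W_\ell$.
\end{remark}

\begin{remark}
If (\ref{C}) fails for some $p$, we may use the controller designed for a smaller value of $p$ that satisfies it. The left side of (\ref{os}) decreases in $p$, so $V_p$ still decays exponentially. Together with Lemma \ref{l1}, this shows that $J^*(\cE)-J_0$ decays exponentially if and only if $\bar\theta>0$. In that case $J_0$ is the infimum of the classic cost.
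\end{remark}

The controller in Theorem \ref{t2} depends on the tolerance, and we finally ask whether this can be avoided. A family of controls $u_1^\cE\in\cU(\cE)$ is called \emph{universal} if $\Pr(|z(T)|>e^{-\rho\cE})=e^{-\cI(\rho)\cE+o(\cE)}$ for every $\rho>0$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar\theta>0$. A universal family exists if $\lambda_1\equiv\lambda_k$, and in particular if $k=1$. When $\sigma_1\ne0$, the condition $\lambda_1\equiv\lambda_k$ is also necessary.
\end{theorem}

\emph{Proof.} ``Sufficiency'' In this case $\Lambda=\lambda_k/\alpha_1$. Apply Lemma \ref{l3} with $\theta^\flat=\theta^\sharp<\bar\theta$, and write
\[
\psi_\theta=\psi_{k,\theta},\qquad Z=S+\psi_{\theta^\sharp},\qquad
\lambda^\eta(\theta)=\lambda_k(\theta)+\eta\theta+\eta\theta^2,\qquad f(\theta)=\theta Z-\tau\lambda^\eta(\theta).
\]
Until $\tau_*$, use the feedback of $\psi_{\theta^\sharp}$. Afterwards, use the feedback of $\psi_\theta$ evaluated at the maximizer $\hat\theta$ of $f$ on $[0,\theta^\sharp]$. Switch off at the first time $\zeta$ at which $Z\ge\cE$. The maximizer is a Lipschitz function of $Z/\tau$, and $(X,S)$ is bounded before $\zeta$. Thus the control is well defined and belongs to $\cU(\cE)$.

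For $\tau_*\le\tau\le\zeta$, consider the mixture
\[
F=\int_0^{\theta^\sharp}\exp\big[\theta(S+\psi_\theta)-\tau\lambda^\eta(\theta)\big]d\theta.
\]
By Lemma \ref{l3}(iii), its integrand is within a constant factor of $e^{f(\theta)}$. By (\ref{ito}) and Lemma \ref{l3}(ii)--(iii), its drift is at most $\kappa\int(\theta-\hat\theta)^2e^fd\theta$. Since $\ddot f\le-2\eta\tau$ and $\hat\theta$ is a maximizer, integration by parts gives
\[
2\eta\tau\int_0^{\theta^\sharp}(\theta-\hat\theta)^2e^fd\theta\le-\int_0^{\theta^\sharp}(\theta-\hat\theta)\dot fe^fd\theta\le\int_0^{\theta^\sharp}e^fd\theta.
\]
Hence $\tau^{-\kappa}F$ is a supermartingale on $[\tau_*,\zeta]$ for some $\kappa$.

On the initial interval, (\ref{ito}) gives $E\exp[\theta^\sharp Z(\min\{\zeta,\tau_*\})]\le\kappa$. It follows that $\Pr(\zeta\le\tau_*)\le\kappa e^{-\theta^\sharp\cE}$ and $E[F(\tau_*);\zeta>\tau_*]\le\kappa$. On $\{\tau_*<\zeta\le r\cE\}$, we have
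\[
F(\zeta)\ge\kappa^{-1}\int_0^{\theta^\sharp}e^{[\theta-r\lambda^\eta(\theta)]\cE}d\theta.
\]
Optional stopping and Laplace's method therefore yield
\[
\Pr(\zeta\le r\cE)\le\exp\Big(-\cE\max_{0\le\theta\le\theta^\sharp}[\theta-r\lambda^\eta(\theta)]+o(\cE)\Big).
\]

Let $r>\rho/\alpha_1$. If $\zeta=\infty$, then $z(T)=0$. If $r\cE<\zeta<\infty$, then (\ref{end}) shows that the conditional probability of $|z(T)|>e^{-\rho\cE}$ decays faster than any exponential in $\cE$. Letting $r\downarrow\rho/\alpha_1$, we see that this one controller has exponent at least
\[
\max_{0\le\theta\le\theta^\sharp}\big[\theta-\rho\lambda^\eta(\theta)/\alpha_1\big]\qquad\text{for every }\rho>0.
\]
This tends to $\cI(\rho)$ as $\eta\downarrow0$ and $\theta^\sharp\uparrow\bar\theta$. By a diagonal argument, we may let these two parameters vary slowly enough with $\cE$ to attain $\cI(\rho)$ at every rational $\rho$. The miss probability is monotone in $\rho$ and $\cI$ is continuous, so the family is universal.

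``Necessity'' Suppose that $\sigma_1\ne0$ and that a universal family exists. Fix a small $\theta\in(0,\bar\theta)$, and put $p=\Lambda(\theta)>0$. Then $\cI(\rho)\ge\theta-p\rho$ for all $\rho$.

Split $E|z(T)|^p$ at the thresholds $e^{-i\eta\cE}$, $1\le i\le\lceil\theta/(p\eta)\rceil$. Each bounded range contributes at most $e^{-(\theta-p\eta)\cE+o(\cE)}$. By (\ref{end}), every moment of $z(T)$ grows at most polynomially in $\cE$, so H\"older's inequality gives the same bound for the unbounded range. Letting $\eta\downarrow0$, we obtain $V_p(\cE)\le e^{-\theta\cE+o(\cE)}$. Theorem \ref{t3} now gives $\theta\le\theta_k$, that is,
\begin{equation}\label{nec}
p\le\Lambda(\theta_k).
\end{equation}
On the other hand, (\ref{rec}) and (\ref{rec2}) imply
\begin{equation}\label{dif}
\frac p{\theta_1}=\frac{g_1(\theta_1)}{\alpha_1},\qquad
\frac p{\theta_{j+1}}-\frac p{\theta_j}=\frac{g_{j+1}(\theta_{j+1})-g_j(\theta_j)}{\alpha_{j+1}}.
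\end{equation}
Summing these identities and using $\theta_j\ge\theta_k$, we get
\[
\frac p{\theta_k}=\sum_{j=1}^k\Big(\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\Big)g_j(\theta_j)\ge\frac{\Lambda(\theta_k)}{\theta_k}.
\]
By (\ref{nec}), equality holds. Each $g_j$ is strictly increasing, so all the $\theta_j$ coincide. Then (\ref{dif}) gives $g_1(\theta_k)=g_k(\theta_k)$. As $\theta\downarrow0$, the positive numbers $\theta_k$ tend to zero. The rational functions $g_1$ and $g_k$ thus agree at infinitely many points, and $\lambda_1\equiv\lambda_k$. \hfill$\blacksquare$

\begin{remark}
Consider a lossless plant with a collocated sensor. Let $(A,B)$ be a constant controllable single-input pair of dimension $n$, and let
\[
A+A'=0,\quad D=B,\quad C=B',\quad G=1,\quad\hat P(0)=I,\quad Q=0,\quad R=0,\quad H=I.
\]
Then $\hat P\equiv I$ and $\ell=b$. Hence $\bar\theta=1/2$, condition (\ref{C}) holds, $k=n$ and $\alpha_j=j-\frac12$. The equation for $\Gamma_\beta$ gives $g_j(0)=2\tr\cA_j=j^2$, so
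\[
\lambda_j(\theta)=\frac{j^2\theta}{1-2\theta},\qquad
\Lambda(\theta)=\frac{2n\theta}{1-2\theta},\qquad
\cI(\rho)=\frac12\big(\max\{1-\sqrt{2n\rho},0\}\big)^2.
\]
For $p=2$, the recursion starts with $\theta_1=1/3$ and $a_2=6$. The next equation is $6\theta_2+4\theta_2/(1-2\theta_2)=3$. Thus, for the oscillator ($n=2$),
\[
J^*(\cE)-J_0=\exp\Big(-\frac{4-\sqrt7}6\,\cE+o(\cE)\Big).
\]
Optimizing each tolerance separately would predict the exponent $\min_\rho[\cI(\rho)+2\rho]=1/4$. The true exponent, about $0.2257$, is smaller. For these plants a universal family exists exactly when $n=1$.
\end{remark}

\section{Conclusions}\label{s5}

We have kept the classic cost of the irregular output feedback problem and imposed a pathwise energy budget on its second layer. Under the assumptions of Section \ref{s2}, the excess cost decays exponentially in the budget exactly when the noise Gramian is dominated by a fixed multiple of the control Gramian. The exponent of the miss probability is a Legendre transform. Under (\ref{C}), the exponent of the cost is the smaller of $\bar\theta$ and the last term of the recursion (\ref{rec}). When (\ref{C}) fails, this quantity remains an upper bound on the exponent, and the exact value is open.

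\end{document}
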